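# Deadbeat Consensus Below the Minimal-polynomial Bound for High-order Multi-agent Systems with Relative Output Feedback on Known Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast $n$ discrete-time integrator chains of order $s$ can reach exact consensus when each agent measures only one weighted sum of relative positions and exchanges no messages. The weights are known at design time and arithmetic is exact. Designs based on minimal polynomials take on the order of $sn$ steps. It is shown that $sD+O(s\sqrt n\log^2 n)$ steps suffice on every connected bidirectional graph of diameter $D$, for generic and possibly asymmetric weights. Among continuous protocols this is worst-case optimal up to the factor $\log^2 n$, for every $D\ge2$. On bounded-degree regular expanders and de Bruijn digraphs, $O(sn^{1/3}\log^2 n)$ steps suffice for all positive weights. Without knowledge of the weights, $n$ steps are necessary even on the complete graph.

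## 1 Introduction

A multi-agent system (MAS) achieves deadbeat consensus if the states of all agents coincide after finitely many steps. In a standard model of high-order consensus, each agent senses only a weighted sum of its outputs relative to its neighbors (Seo, Shim & Back, 2009). The basic quantitative question is how many steps deadbeat consensus takes with this information.

Finite-time methods for a fixed Laplacian rest on minimal polynomials. In one line of work, an agent records its own trajectory and extrapolates the consensus value (Sundaram & Hadjicostis, 2007; Yuan et al., 2013). Hu et al. (2023) extended this to agents of order $s$. They predict the consensus trajectory and the individual disagreement from up to about $2sn$ position samples, without knowing the graph, and then send the prediction to the other agents. In a second line, known Laplacian eigenvalues are cancelled one at a time (Kibangou, 2012). For order $s$ this takes $s\nu$ steps, where $\nu$ is the number of distinct nonzero eigenvalues (Dai, Yi & Chai, 2022). Generically $\nu=n-1$, so both approaches take time linear in $n$ even when the diameter is small.

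First-order agents that know their absolute states and can change every link weight at every step need at most $2D$ steps (Hendrickx et al., 2014), because averaging has rank one. Relative feedback is a different problem. Each agent must recover its own disagreement, so the network must invert its Laplacian while every agent receives one number per step. Node-variant graph filters implement only restricted classes of operators exactly (Segarra, Marques & Ribeiro, 2015). Fast distributed Laplacian solvers (Forster et al., 2021; Anagnostides et al., 2021) need no preprocessing of the weights, but they are approximate and use separate messages on each link. To the author's knowledge, no exact sublinear bound was known for general graphs of small diameter.

The main contribution is to determine the worst-case minimal time, up to a factor $\log^2 n$, for bidirectional networks with known generic weights. Theorem 1 gives a linear protocol that takes $sD+O(s\sqrt n\log^2n)$ steps. Theorem 2 shows that neither $sD$ nor $s\sqrt n$ can be avoided in the worst case by continuous protocols. It also shows that linear growth in $n$ returns if the weights of a complete graph are unknown, or if all agents use the same linear gains and the weights are generic. Theorem 3 lowers the exponent to $1/3$ on sparse directed networks that route permutations quickly. The gain comes from local memory: an agent that has stored $k$ samples can process them with $k^2$ coefficients, so $k\approx\sqrt n$ gives the network enough freedom to apply a dense $n\times n$ matrix.

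Section 2 formulates the problem. Section 3 contains the results and proofs, Section 4 gives an example, and Section 5 concludes.

Throughout, $\log$ has base 2, $\mathbf 1$ is the all-ones vector, and $e_i$ is a unit vector. Constants in $O(\cdot)$ are absolute. $G[U]$ is an induced subgraph, $M_{X,Y}$ is a submatrix, and $M_U=M_{U,U}$. Matrices indexed by subsets are padded with zeros when needed.

## 2 Preliminaries and problem formulation

Let $G$ be a digraph on $V=\{1,\dots,n\}$, $n\ge2$, with diameter $D$ and maximum in-degree $\Delta$. The weight $a_{ij}$ is positive if there is an arc from $j$ to $i\neq j$, and zero otherwise. The Laplacian is $L$. As in Hu et al. (2023), agent $i$ is a chain of $s$ integrators with sampling time $\epsilon>0$:
$$x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad y_i(t)=Cx_i(t),\tag{1}$$
where $A=I_s+\epsilon\sum_{l<s}e_le_{l+1}^\top$, $B=e_s$ and $C=e_1^\top$. Its only measurement is
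$$z_i(t)=\sum_j a_{ij}\big(y_i(t)-y_j(t)\big).\tag{2}$$
A *protocol* is a family of laws $u_i(t)=f_{i,t}(z_i(0),\dots,z_i(t))$. It is *linear* if every $f_{i,t}$ is linear. The laws may be designed from $L$.

**Assumption 1.** $G$ is strongly connected.

**Assumption 2.** $G$ is bidirectional: $a_{ij}>0$ if and only if $a_{ji}>0$. The two weights may differ.

Assumption 1 is always in force. Let $p$ be the positive vector with $p^\top L=0$ and $p^\top\mathbf 1=1$.

**Definition 1** *(Consensus and disagreement vectors).* The consensus vector is $x_c(t)=A^t\sum_jp_jx_j(0)$. The disagreement vector of agent $i$ is $d_i=x_i(0)-x_c(0)$.

**Definition 2** *(Minimal time).* A protocol is *deadbeat at time $T$* if $x_i(t)=x_c(t)$ for all $i$, all $t\ge T$ and all initial states. The least such $T$ over linear protocols is $T^*$.

**Definition 3** *(Generic weights).* For a fixed bidirectional graph, a property holds *generically* if it holds for all positive weights outside the zero set of a polynomial that does not vanish identically on symmetric weights.

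A generic property holds for almost all weights and for almost all symmetric weights. Finitely many generic properties hold together generically.

**Definition 4** *(Scheme and cost).* In a *scheme* on $U\subseteq V$, the agents of $U$ start with some input numbers. In each round, every $j\in U$ emits a linear combination $m_j$ of the numbers it holds, and every $i\in U$ stores $\sum_{j\in U}a_{ij}m_j$. Finally each agent outputs a linear combination of its numbers. For a $U\times U$ matrix $F$, $\operatorname{cost}(F)$ is the least number of rounds that turns inputs $b_i$ into outputs $(Fb)_i$.

Cost is subadditive under sums and products, and diagonal matrices cost nothing. Schemes on pairwise nonadjacent disjoint sets can run simultaneously while the other agents emit zero.

**Problem 1** *(Minimal-time deadbeat consensus).* Determine how $T^*$ grows with $n$, $D$ and $s$.

**Problem 2** *(Individual disagreement recovery).* Find a matrix $F$ of small cost with $FL=I-\mathbf 1p^\top$.

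Put $M=L+e_1e_1^\top$. It is irreducibly diagonally dominant with positive diagonal and nonpositive off-diagonal entries, so all its principal minors are positive. Each $M_U$ costs at most one round. Since $M(v-v_1\mathbf 1)=Lv$ for every $v$, the matrix
$$F^*=(I-\mathbf 1p^\top)M^{-1}\tag{3}$$
satisfies the equation in Problem 2.

## 3 Main technical result

The first lemma reduces Problem 1 to Problem 2. It uses the classical idea of signalling through the plant (Kobayashi, Hanafusa & Yoshikawa, 1978).

**Lemma 1.** $T^*\le s(R+3)$, where $R=\operatorname{cost}(F^*)$.

*Proof.* Write $x_i(t)=A^tx_i(0)+\xi_i(t)$. Agent $i$ knows $\xi_i$, which is the response to its own inputs. With $m_i=C\xi_i$ and $b_i=\sum_jL_{ij}x_j(0)\in\mathbb R^s$,
$$z_i(t)=CA^tb_i+L_{ii}m_i(t)-\sum_ja_{ij}m_j(t).\tag{4}$$
Apply zero inputs before time $s-1$. As $(C,A)$ is observable, agent $i$ knows $b_i$ at time $s-1$. From then on, (4) gives it $\sum_ja_{ij}m_j(t)$.

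One has $CA^lB=0$ for $l<s-1$ and $CA^{s-1}B\ne0$. Hence $u_i(t)$ can set $m_i(t+s)$ to any value without changing earlier values of $m_i$. Run $s$ copies of a scheme for $F^*$, copy $l$ acting on the $l$-th coordinates of the $b_i$. Round $r$ of copy $l$ is issued at time $sr+l-2$. It is received $s$ steps later, when the next round of that copy is due.

At time $s(R+2)-2$, agent $i$ therefore knows $\sum_jF^*_{ij}b_j=d_i$. As $(A,B)$ is controllable, $s$ further inputs give $\xi_i(t)=-A^td_i$ at $t=s(R+3)-2$. With zero inputs afterwards, $x_i=x_c$ from then on. ∎

**Lemma 2.** Let $G[U]$ be bidirectional and connected, with diameter $\delta$. The following hold for all positive weights.

(a) Any $k$ numbers, each held by some agent, can be made known to all agents in $\delta+3k$ rounds.

(b) Suppose every agent $j$ holds $g_j\in\mathbb R^k$ and lies within distance $h$ of a set $Z$. In $h+3k$ rounds, the agents of $Z$ can obtain vectors whose sum is $\sum_jg_j$.

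(c) A matrix of rank $k$ costs at most $2\delta+6k$.

*Proof.* (a) First fix one receiver $o$. Send the $l$-th number along a shortest path, without waiting, so that it reaches $o$ in round $\delta+3l$. In each round the distances of the emitting agents from $o$ differ by nonzero multiples of 3. Each intended recipient thus has exactly one emitting neighbor, and $o$ learns all $k$ numbers.

Now use the argument of Koetter and Médard (2003). In a general scheme with $\delta+3k$ rounds, the matrix that maps the $k$ numbers to the data of $o$ is polynomial in the coefficients of the scheme. One of its $k\times k$ minors has just been shown to be a nonzero polynomial. Choose coefficients at which these minors are nonzero for all $o$.

(b) Let $V_d$ be the set of agents at distance $d$ from $Z$. Put $\gamma_j=1$ on $Z$ and $\gamma_j=\sum_{i\in V_{d-1}}\gamma_ia_{ij}>0$ for $j\in V_d$. Working inwards, let $j\in V_d$ form
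$$m_j=g_j/\gamma_j+\sum_{l\in V_{d+1}}a_{jl}m_l.$$
Then $\sum_{V_d}\gamma_jm_j=\sum_{V_d}g_j+\sum_{V_{d+1}}\gamma_lm_l$, so $\sum_Zm_j=\sum_Ug_j$. Layer $d\ge1$ emits coordinate $r$ in round $h-d+3r-2$. Layers $d-1$ and $d$ are silent whenever layer $d+1$ emits, so the required sums are received exactly.

(c) Write the matrix as $\sum_{l\le k}u_lv_l^\top$. Collect the numbers $v_l^\top b$ at one agent by (b), and distribute them by (a). ∎

To describe dense multiplication, consider a virtual network of *cells* joined by *links*. In one *beat*, each link accepts one number in each direction. It delivers that number within $\ell\ge1$ beats. Part (b) below is a blocked form of the mesh of trees (Leighton, 1992).

**Lemma 3.** (a) If each row of the weight matrix has at most $\Delta$ nonzero entries, then in $\Delta$ rounds every agent can send one number that each of its out-neighbors decodes separately.

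(b) There is a virtual network with $k^2$ cells and maximum degree at most 6 that applies any $k^2\times k^2$ matrix in $O(k+\ell\log2k)$ beats. The procedure consists of a fixed linear phase, a multiplication inside each cell, and a second fixed linear phase that starts from the products alone. Only the multiplications depend on the matrix.

*Proof.* (a) Agent $j$ emits $j^rm_j$ in rounds $r=0,\dots,\Delta-1$. Each receiver solves a Vandermonde system.

(b) Arrange the cells $(\alpha,\beta)$ in a $k\times k$ array, with inputs $v_{\alpha\beta}$. Join each row and each column by a binary tree of depth at most $\log k$. If every cell of a tree holds a vector in $\mathbb R^k$, pipelined summation up and down the tree gives every cell the sum in $O(k+\ell\log 2k)$ beats.

Sum the vectors $v_{\alpha\beta}e_\beta$ along rows, so that each cell of row $\alpha$ knows $v_\alpha=(v_{\alpha1},\dots,v_{\alpha k})^\top$. Cell $(\alpha,\beta)$ forms $H_{\alpha\beta}v_\alpha$ with its own $k\times k$ matrix. Sum these products along columns, and let cell $(\gamma,\beta)$ output coordinate $\gamma$:
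$$\sum_{\alpha,l}H_{\alpha\beta}(\gamma,l)\,v_{\alpha l}.\tag{5}$$
Every entry of the resulting matrix is a separate free coefficient. ∎

A *separation* of an undirected graph is a pair $(P,Q)$ of vertex sets covering the graph, with no edge between $P\setminus Q$ and $Q\setminus P$. A set $X$ is *well-linked* if every separation satisfies
$$|P\cap Q|\ge\min(|X\cap P|,|X\cap Q|).$$
A set that is well-linked in a subgraph is well-linked in the whole graph.

The next lemma collects known facts. The exchange argument in (a) follows Long, Pettie and Saranurak (2024), and (b) is ball growing (Awerbuch, 1985).

**Lemma 4.** Consider an undirected graph with $N$ vertices, and put $\lambda=\log2N$.

(a) There is a well-linked set whose deletion leaves components of at most $N/2$ vertices.

(b) There is a set of at most $\sqrt N$ vertices whose deletion leaves components of diameter at most $2\sqrt N\lambda$.

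(c) If $X$ is well-linked, there are random $x$–$y$ paths $\pi_{xy}$, for $x,y\in X$, such that $\sum_{x,y}\Pr[v\in\pi_{xy}]=O(|X|\lambda)$ for every vertex $v$.

*Proof.* (a) Take a smallest set $X$ leaving components of at most $N/2$ vertices. Let $(P,Q)$ be a separation, labelled so that $|P\setminus Q|\le N/2$. After deleting $(X\setminus P)\cup(P\cap Q)$, each component lies in $P\setminus Q$ or in a component left by $X$. Minimality gives $|P\cap Q|\ge|X\cap P|$.

(b) Grow balls $B_r$ around a vertex until first $|B_{r+1}|\le(1+N^{-1/2})|B_r|$. This happens with $r\le\sqrt N\log N$. Delete $B_{r+1}\setminus B_r$, set $B_r$ aside, and repeat in the remaining graph.

(c) This is the vertex-capacitated flow–cut theorem (Leighton & Rao, 1999; Feige, Hajiaghayi & Lee, 2008). It states that if $|P\cap Q|\ge\alpha|X\cap P||X\cap Q|$ for all separations, then $\Omega(\alpha/\log 2|X|)$ units can be routed simultaneously between all pairs of $X$, with at most one unit through each vertex. Take $\alpha=1/|X|$ and normalize the flows. ∎

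Lemmas 5–7 use Assumption 2. In them, $G[U]$ is connected with $N$ vertices, $\lambda=\log 2N$, and costs refer to schemes on $U$. Two cases are treated together:
$$\rho(N)=\begin{cases}\sqrt N\lambda^2&\text{for generic weights,}\\ \sqrt N\lambda(\lambda+\Delta)&\text{for arbitrary positive weights.}\end{cases}$$

**Lemma 5.** Let $X$ be well-linked in $G[U]$. There is a set $X'\subseteq X$, independent of the weights, such that $|X\setminus X'|=O(\sqrt N\lambda^2)$ and every $X'\times X'$ matrix costs $O(\rho(N))$.

*Proof.* The proof has three steps.

Step 1: *Embed the virtual network with short paths.* Put $\ell=\sqrt N/\lambda$. Let $\pi_x$ be the path $\pi_{xy}$ of Lemma 4(c), with $y$ uniform in $X$. Then $\sum_x\Pr[v\in\pi_x]=O(\lambda)$ for each $v$. Hence $\sum_x\mathbb E|\pi_x|=O(N\lambda)$, where $|\pi_x|$ counts vertices. Define
$$X'=\{x\in X:\mathbb E|\pi_x|\le\ell\}.$$
Then $|X\setminus X'|=O(N\lambda/\ell)=O(\sqrt N\lambda^2)$. Assume $X'\neq\emptyset$, as otherwise there is nothing more to prove.

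Take the network of Lemma 3(b) with $k=\lceil|X'|^{1/2}\rceil$. Place between one and four cells at each agent of $X'$. One of them carries the agent's input and output, and the others have input zero.

Route the links independently through random intermediate vertices, as in Valiant and Brebner (1981). For a link between agents $x$ and $x'$, choose $y$ uniformly in $X$, draw $\pi_{xy}$ and $\pi_{x'y}$, and condition on their total size being at most $4\ell$. By Markov's inequality this event has probability at least $1/2$. Select an $x$–$x'$ path in their union. It contains $v$ with probability at most $2\Pr[v\in\pi_x]+2\Pr[v\in\pi_{x'}]$.

Each agent hosts at most 24 link ends, so the expected number of paths through $v$ is $O(\lambda)$. A Chernoff bound and a union bound over $v$ give a routing in which every vertex lies on at most $\kappa=O(\lambda)$ paths. Fix this routing. The union $G_0$ of its paths has maximum degree at most $2\kappa$.

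Step 2: *Run the procedure when the degree is small.* In one beat, move every number one hop along its path. Each agent sends at most $2\kappa$ numbers per beat. By Lemma 3(b), the procedure takes $O(k+\ell\lambda)=O(\sqrt N)$ beats.

By Lemma 3(a), a beat takes $O(\kappa\Delta)$ rounds. This proves the case of arbitrary weights. Now let $a^0$ be the symmetric weights equal to 1 on $G_0$ and 0 elsewhere. Under $a^0$, a beat takes $O(\kappa^2)$ rounds, so the procedure takes $O(\sqrt N\lambda^2)$ rounds.

Step 3: *Pass to generic weights.* Keep all coefficients of the two fixed phases as designed for $a^0$, but run the scheme with the actual weights $a$. The cell matrices $H=(H_{\alpha\beta})$ remain free. The scheme implements an $X'\times X'$ matrix $\Phi_a(H)$ that is linear in $H$ and polynomial in $a$.

By (5), $\Phi_{a^0}$ is onto, so one of its maximal minors is nonzero. As a function of $a$, this minor is a polynomial that does not vanish at the symmetric point $a^0$. Hence $\Phi_a$ is onto for generic $a$, and any prescribed matrix is obtained by solving a linear system for $H$. ∎

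Step 3 is what removes the dependence on the degree: the interference on all unused links is compensated exactly by the matrices $H_{\alpha\beta}$. Step 1 is related to the flow-based construction of brambles by Grohe and Marx (2009).

For $X\subseteq U$, let $J=(M_{U\setminus X})^{-1}$ and $K=(M_U^{-1})_{X,X}$, both padded with zeros. Block elimination gives
$$M_U^{-1}=J+(I-JM_U)K(I-M_UJ).\tag{6}$$

**Lemma 6.** Let $X_1,X_2$ be disjoint well-linked sets in $G[U]$, with subsets $X_1',X_2'$ from Lemma 5. Then $(M_U^{-1})_{X_2',X_1'}$ is the sum of a matrix of cost $O(\rho(N))$ and a matrix of rank at most $\sqrt N$.

*Proof.* Let $\omega$ be the maximum number of vertex-disjoint $X_1'$–$X_2'$ paths in $G[U]$. By Menger's theorem, some set $X$ of $\omega$ vertices meets all such paths. For this $X$, the block $J_{X_2',X_1'}$ in (6) vanishes. The block in the statement therefore has rank at most $\omega$.

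At most $\sqrt N$ of $\omega$ disjoint paths have more than $\sqrt N$ vertices. Let the remaining ones number $\omega'\ge\omega-\sqrt N$. Forwarding one number along each implements an $X_2'\times X_1'$ matrix $W$ of rank $\omega'$. By Lemma 3(a), this takes $O(\Delta\sqrt N)$ rounds for arbitrary weights.

For unit weights on these paths and zero weights elsewhere, it takes $O(\sqrt N)$ rounds. Run that scheme with generic weights. A nonzero minor stays nonzero, so it implements a matrix $W$ of rank at least $\omega'$.

In either case, split the block into a matrix of rank at most $\omega'$ and one of rank at most $\sqrt N$. The first can be written $W_2WW_1$, with $W_1$ square on $X_1'$ and $W_2$ square on $X_2'$. Apply Lemma 5 to these two factors. ∎

The inverse is now computed by a form of nested dissection (George, 1973). The separators need not be small.

**Lemma 7.** If $G[U]$ has diameter $\delta$, then $\operatorname{cost}(M_U^{-1})\le2\delta+c\rho(N)$ for an absolute constant $c$.

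*Proof.* Use induction on $N$; the case $N=1$ is trivial. Make three passes, each of which applies Lemma 4(a) to every current component with more than $N/8$ vertices. This deletes disjoint well-linked sets $X_1,\dots,X_q$ with $q\le1+7+7$, and leaves components of at most $N/8$ vertices. Then delete a set $Z$ given by Lemma 4(b) for the remaining graph. Put $X=Z\cup X_1\cup\dots\cup X_q$ in (6).

The matrix $J$ is block diagonal. Its blocks belong to nonadjacent components with at most $N/8$ vertices and diameter at most $2\sqrt N\lambda$. They run simultaneously, so induction gives
$$\operatorname{cost}(J)\le4\sqrt N\lambda+c\rho(N)/\sqrt8.$$

Apply Lemmas 5 and 6 to the $q^2$ blocks of $K$ indexed by the sets $X_l'$. All other entries of $K$ lie in $O(\sqrt N\lambda^2)$ rows and columns. Thus $K$ is a matrix of cost $O(\rho(N))$ plus a single matrix of rank $O(\sqrt N\lambda^2)$. Lemma 2(c) gives $\operatorname{cost}(K)\le2\delta+O(\rho(N))$.

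Formula (6) can be evaluated with two applications of $J$:
$$w=K(b-M_UJb),\qquad M_U^{-1}b=w+J(b-M_Uw).$$
Hence $\operatorname{cost}(M_U^{-1})\le2\delta+c_0\rho(N)+c\rho(N)/\sqrt2$, with $c_0$ independent of $c$. The choice $c=4c_0$ closes the induction. All sets and paths depend only on the graph, so only finitely many genericity conditions are used. ∎

**Theorem 1.** Consider the MAS (1), (2) under Assumptions 1 and 2. For generic weights,
$$T^*\le sD+O\big(s\sqrt n\log^2n\big).$$
For all positive weights, $T^*\le sD+O\big(s\sqrt n\,(\Delta+\log n)\log n\big)$.

*Proof.* By Lemma 1 it suffices to show $\operatorname{cost}(F^*)\le D+O(\rho(n))$. Take $Z$ from Lemma 4(b) for $G$. If $Z$ is empty, then $D=O(\sqrt n\log n)$, and Lemmas 7 and 2(c) give the claim.

Otherwise put $v=(M_{V\setminus Z})^{-1}b$ and $r=b-Mv$. The vector $r$ is supported on $Z$, and
$$F^*b=v-\mathbf 1\,p^\top v+F^*r.\tag{7}$$

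Step 1: *Solve on the components.* Each component of $G[V\setminus Z]$ has diameter $O(\sqrt n\log n)$. Lemma 7 yields $v$ in $O(\rho(n))$ rounds, and one more round yields $r$.

Step 2: *Collect partial sums.* Every agent is within distance $O(\sqrt n\log n)$ of $Z$. By Lemma 2(b), in $O(\sqrt n\log n)$ rounds the agents of $Z$ obtain numbers that add up to $p^\top v$.

Step 3: *Cross the network once.* By Lemma 2(a), these numbers and the entries of $r$ on $Z$ reach all agents in $D+6\sqrt n$ rounds. Each agent then evaluates its own row of (7). ∎

The resulting design is summarized below.

**Algorithm 1** (Deadbeat consensus from relative outputs)

1. Offline, compute the separators and routes from $G$, and the local coefficients from $L$.
2. Online, each agent recovers $b_i$ from its first $s$ measurements.
3. The agents run $s$ interleaved copies of (7), signalling through their own positions. Agent $i$ obtains $d_i$.
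4. Each agent steers to $x_c$ in $s$ steps and applies zero input afterwards.

The next theorem gives lower bounds. *Agreement at time $T$* means only $x_1(T)=\dots=x_n(T)$, with no prescribed value. The graph in (b) adapts that of Peleg and Rubinovich (2000). Part (c) uses a resisting oracle (Nemirovski & Yudin, 1983); see Dereziński, Epperly and Meyer (2026) for related matrix–vector lower bounds.

**Theorem 2.** Consider the MAS (1), (2) under Assumption 1.

(a) For all graphs and weights, any protocol that is deadbeat at time $T$ has $T>s(D-1)$.

(b) For $2\le D<n$, there is a bidirectional graph with $n$ agents and diameter $D$ such that the following holds for all positive weights. If, on a nonempty open set of initial states, a protocol has continuous inputs and gives agreement at time $T$, then $T>s(\lfloor\sqrt{n-D}\rfloor-1)$.

(c) On the complete graph, suppose one protocol gives agreement at time $T$ for all pairs of symmetric weights and initial states in a nonempty open set. Then $T\ge n$.

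(d) If a linear protocol with the same laws at all agents gives agreement at time $T$ for all initial states, then $T>s(\nu-1)$, where $\nu$ counts the distinct nonzero eigenvalues of $L$.

*Proof.* Compare two runs of one protocol with the same weights. Let $S$ be the set of agents whose vectors $b_i$ in (4) differ. Let $O$ be any set of agents whose inputs coincide before time $T$. For $i\notin O$, let $h_i$ be the distance from $S\setminus O$ to $i$ in $G[V\setminus O]$. Then
$$u_i(t)\text{ is the same in both runs whenever }t<\min(T,sh_i).\tag{8}$$
Indeed, for such $t$ one has $i\notin S$. By (4), the measurements of $i$ up to time $t$ depend only on $b_i$ and on the inputs of $i$ and its in-neighbors up to time $t-s$. Each in-neighbor $j$ lies in $O$ or has $h_j\ge h_i-1$. Induction on $t$ proves (8).

(a) Let the distance from $j$ to $i$ be $D$, and change $x_j(0)$ by $\eta\ne0$. Then $S$ consists of $j$ and its out-neighbors, so $h_i\ge D-1$ with $O=\emptyset$. If $T\le s(D-1)$, then $x_i(T)$ is unchanged by (8). But $x_c(T)$ changes, because $p_j>0$ and $A$ is invertible.

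(b) Put $k=\lfloor\sqrt{n-D}\rfloor$. Take disjoint paths $P_1,\dots,P_k$ with $k$ vertices each, and join all their vertices to a hub $o$. Attach to $o$ a tail of $D-1$ further vertices, and attach all remaining vertices to $o$ as leaves. The diameter is $D$.

Let $g^\alpha$ solve $L_{P_\alpha}g^\alpha=e_1$, where $e_1$ marks the first vertex of $P_\alpha$. The matrix $L_{P_\alpha}$ is strictly diagonally dominant and tridiagonal, with nonzero entries next to the diagonal. The last entry of $g^\alpha$ is nonzero, since otherwise back substitution would give $g^\alpha=0$.

Fix an initial state in the open set. For small $\eta=(\eta_1,\dots,\eta_k)\in\mathbb R^{sk}$, add $g_j^\alpha\eta_\alpha$ to $x_j(0)$ for each $j\in P_\alpha$. This changes $b_i$ only at $o$ and at the first vertices of the paths.

Suppose $T\le s(k-1)$, and suppose $\eta$ and $\eta'$ produce the same hub inputs $u_o(0),\dots,u_o(T-1)$. Then $x_o(T)$ is the same in both runs. By agreement, so is the state at time $T$ of the last vertex of each path. By (8) with $O=\{o\}$, that vertex also applies the same inputs. As $A$ is invertible, its initial state is the same, so $\eta=\eta'$.

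The hub inputs thus define a continuous injection from an open subset of $\mathbb R^{sk}$ into $\mathbb R^T$. Since $T<sk$, this contradicts invariance of domain.

(c) For an instance in the open set, put
$$W_t=\operatorname{span}\{\mathbf 1,\,y(1)-y(0),\dots,y(t)-y(0)\}.$$
Call the instance *$t$-good* if $y(0)\notin W_t$. A 0-good instance exists. Given a $t$-good one, take $g\perp W_t$ with $g^\top y(0)\ne0$. For small $\theta\ne0$, replace $L$ by the Laplacian $L'=L+\theta gg^\top$, and shift the initial positions by
$$\sigma=-\frac{\theta\,g^\top y(0)}{1+\theta\,g^\top L^+g}\,L^+g,$$
where $L^+$ is the pseudoinverse. Then $L'(y(t')+\sigma)=Ly(t')$ for all $t'\le t$. Since $Ae_1=e_1$, induction shows that both instances have the same measurements and inputs through time $t$. Their positions differ by $\sigma\notin\operatorname{span}\{\mathbf 1\}$ through time $t+1$. Hence $T>t+1$.

Suppose $t\le n-3$ and the instance is not $(t+1)$-good. For $g\perp W_t$, the relation $L^+g\in W_t$ forces $g^\top L^+g=0$ and so $g=0$. The vectors $g\perp W_t$ with $L^+g\in W_{t+1}$ therefore form a subspace of dimension at most one. As $\dim W_t^\perp\ge2$, the vector $g$ above can be chosen outside it.

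The new instance has the same $W_{t+1}$, and $y(0)+\sigma\notin W_{t+1}$, so it is $(t+1)$-good. Thus an $(n-2)$-good instance exists, and $T\ge n$.

(d) Along an eigenvector with eigenvalue $\mu$, the closed loop is a single agent measuring $\mu y$. An input affects the output only after $s$ steps. The transition matrix at time $T$ is therefore a polynomial in $\mu$ of degree at most $\lceil T/s\rceil$. It is invertible at $\mu=0$ and vanishes at every nonzero eigenvalue, so $\lceil T/s\rceil\ge\nu$. ∎

**Remark 1.** For $D\ge2$, Theorems 1 and 2 give the worst-case generic value of $T^*$ over bidirectional graphs as $s(D+\sqrt n)$, up to a factor $O(\log^2n)$. If $D/(\sqrt n\log^2n)\to\infty$, they give $T^*=(1+o(1))sD$ generically on every such graph. Generically $\nu=n-1$ (Poignard, Pereira & Pade, 2018), so by (d) identical linear laws need more than $s(n-2)$ steps.

Well-connected networks admit a faster protocol, in which a block Hankel matrix is inverted collectively. The *routing time* $\tau$ of a digraph is the least number of steps in which every permutation of packets can be delivered along arcs, with each agent forwarding at most one packet per step. The following factorization result is used.

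**Lemma 8** (Eberly et al., 2007). Let $M$ be $mk\times mk$, with nonzero leading minors of orders $k,2k,\dots,mk$. Let $E=[I_k,\dots,I_k]^\top$ and $S=\operatorname{diag}(\theta_1I_k,\dots,\theta_mI_k)$, and put $P=SMS$. Then $\det[E,PE,\dots,P^{m-1}E]$ is a nonzero polynomial in $\theta_1,\dots,\theta_m$.

**Theorem 3.** Under Assumption 1 alone, $T^*=O(s\Delta\tau n^{1/3})$ for all positive weights.

*Proof.* By Lemma 3(a), one permutation takes at most $\Delta\tau$ rounds; call this a *shuffle*. By edge coloring of bipartite multigraphs, $h$ shuffles perform any exchange in which each agent sends and receives at most $h$ numbers. The factor $I-\mathbf 1p^\top$ in (3) takes $O(\log n)$ shuffles along a binary tree. By Lemma 1, it remains to apply $M^{-1}$ in the time of $O(n^{1/3})$ shuffles.

Put $m=\lceil n^{1/3}\rceil$ and $k=\lceil n/m\rceil$. Extend $M$ by an identity block to order $mk\le2n$, with at most two coordinates per agent. Coordinates with equal index modulo $k$ form a *class* of size $m$.

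Step 1: *Reduce to a block Hankel matrix.* By Lemma 8 for $M$ and $M^\top$, choose an invertible $S$ such that
$$K_1=[E,PE,\dots,P^{m-1}E],\qquad K_2=[E,P^\top E,\dots,(P^\top)^{m-1}E]^\top$$
are invertible. Then $\Gamma=K_2PK_1$ is block Hankel, and $M^{-1}=SK_1\Gamma^{-1}K_2S$.

To apply $K_2$, multiply by $P$ repeatedly and record the $m$ values of each coordinate. Each coordinate sends its $l$-th value to the $l$-th member of its class, which adds what it receives. To apply $K_1$, share all entries within each class and use Horner's rule. Each operation takes $O(m)$ shuffles and $O(m)$ further rounds.

Step 2: *Factor the inverse.* This is the displacement argument of Kailath, Kung and Morf (1979). Reversing the block columns of $\Gamma$ gives a block Toeplitz matrix $\Theta$, and the reversal takes $O(1)$ shuffles. Let $Y=\Theta^{-1}$, and let $\Psi$ be the block down-shift. The matrix $\Psi\Theta-\Theta\Psi$ is supported on one block row and one block column. Hence
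$$Y-\Psi Y\Psi^\top=Y(I-\Psi\Psi^\top)+Y(\Psi\Theta-\Theta\Psi)Y\Psi^\top$$
has rank at most $3k$. Write it as $\sum_{l=1}^3Q_lR_l^\top$, with factors of size $mk\times k$. Since $\Psi^m=0$, telescoping gives
$$Y=\sum_{l=1}^3[Q_l,\Psi Q_l,\dots,\Psi^{m-1}Q_l]\,[R_l,\Psi R_l,\dots,\Psi^{m-1}R_l]^\top.$$
All six factors are block Toeplitz.

Step 3: *Apply a block Toeplitz matrix.* Its product with a vector consists of coefficients of the product of a $k\times k$ matrix polynomial and a vector polynomial. That product has degree less than $3m$. Evaluate at $3m$ real points, multiply, and interpolate. Evaluation and interpolation act within classes and take $O(m)$ shuffles.

The $3m$ matrix–vector products of order $k$ run in parallel by Lemma 3(b). They use $O(mk)=O(n)$ cells, spread evenly over the agents, so a beat with $\ell=1$ takes $O(1)$ shuffles. The total is $O(m+\sqrt k)=O(n^{1/3})$ shuffles. ∎

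**Remark 2.** One has $\tau=O(\log^2n)$ for bounded-degree regular expanders (Alon, Chung & Graham, 1994), with constants depending on the degree and spectral gap. The same holds for binary de Bruijn digraphs, by shuffle-exchange sorting (Stone, 1971). On these networks $T^*=O(sn^{1/3}\log^2n)$ for all positive weights.

The proof of Theorem 1 also yields an exact solver for sparse linear systems.

**Corollary 1.** On a connected undirected graph, suppose each agent broadcasts one real number per round and hears each neighbor separately. Let $M$ be any matrix, known at design time, with nonzero principal minors and $M_{ij}=0$ for nonadjacent $i\ne j$. Then $Mx=b$ can be solved exactly in $D+O(\sqrt n\log^2n)$ rounds, agent $i$ starting from $b_i$ and obtaining $x_i$.

*Proof.* The agents can form any weighted sums of what they hear. They can therefore simulate generic weights, and also multiply by any $M_U$ in one round. Lemmas 6 and 7 use no properties of $M$ beyond this, its zero pattern and its principal minors. Finish as in Theorem 1, with $M^{-1}b=v+M^{-1}r$ in place of (7). ∎

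## 4 Numerical example

Place $n=k^2$ agents in a square array. Let $G$ be any bidirectional graph in which agents sharing a row or a column are adjacent, such as the complete graph. First give these edges unit weights and all other edges weight zero.

In round $l\le k$, only column $l$ emits, and it emits its inputs. After $k$ rounds, agent $(\alpha,\beta)$ knows the row vector $v_\alpha$ and forms $H_{\alpha\beta}v_\alpha$. In round $k+\gamma$, row $\gamma$ is silent and all other agents emit coordinate $\gamma$ of their products. Agent $(\gamma,\beta)$ adds its own term to what it receives and obtains (5).

By Step 3 of Lemma 5, every matrix then costs at most $2\sqrt n$ for generic weights on $G$. Lemma 1 gives $T^*\le s(2\sqrt n+3)$. The table evaluates this bound for fourth-order agents with generic symmetric weights. The entries come from the formulas, not from simulation.

| $n$ | Eigenvalue cancellation, $s(n-1)$ | Present bound, $s(2\sqrt n+3)$ |
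|---|---|---|
| 100 | 396 | 92 |
| 2,500 | 9,996 | 412 |
| 10,000 | 39,996 | 812 |

## 5 Conclusion

For high-order agents with relative output feedback on a known network, the degree of the minimal polynomial is not the true limit on deadbeat consensus. On bidirectional networks with generic weights and $D\ge2$, the worst-case minimal time is $s(D+\sqrt n)$ up to a factor $O(\log^2n)$. On sparse networks with fast routing, including directed ones, the exponent is at most $1/3$.

The protocols assume a common clock and exact arithmetic. No bound is proved on their gains, their sensitivity to noise, or the time needed to design them. It remains open whether Theorem 1 holds without the logarithms, for all weights on dense graphs, or for all strongly connected digraphs.
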